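# A Short Proof of Near-Optimality for Mixed Strategies in Zero-Sum Linear-Quadratic Differential Games with Sufficient Actuation Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xi and He constructed closed-form mixed strategies for zero-sum linear-quadratic differential games with commitment delay and energy constraints. Under an actuation capacity condition and a Lipschitz hypothesis on an exact saddle point, they bounded the value approximation error and the suboptimality gaps by $\mathcal O(\bar\pi^{1/2})$, where $\bar\pi$ is the largest delay. We give a short proof of these bounds, for the same strategies and under the same capacity condition. The proof completes the square along the sample paths of the original game, so that a player loses at most the integrated square of its own hold error. It needs no Lipschitz hypothesis and gives the rate $\mathcal O(\bar\pi^2)$. A scalar example shows that this exponent is best possible.

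## I. Introduction

In a zero-sum linear-quadratic differential game, two players steer one linear system with opposite aims for a quadratic cost. If both can react continuously, a solution of a Riccati equation gives the value and a saddle point in linear feedback [3], [4].

Xu, Xi and He [1] study players who may randomize, subject to an energy budget, but must hold each action until the next sampling time. They introduce a surrogate stochastic differential game (SDG) in which the controls are means and covariances. When the budgets are large enough, they solve it through a generalized Riccati differential equation (GRDE). Their main result [1, Theorems 4 and 5] says that the resulting value and strategies are accurate to $\mathcal O(\bar\pi^{1/2})$ in the original game.

### A. Motivations

The proof in [1] transfers optimality from the surrogate to the original game. It uses a weak approximation theorem, estimates for five strategy-replacement errors, and two certification theorems from [2]. It also assumes that some exact saddle point has Lipschitz moments, which is hard to check because that saddle point is unknown. The proposed strategies are explicit, however, so one can try to evaluate them directly.

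### B. Challenges

A direct estimate must hold against every measurable randomized opponent. Comparing two closed-loop trajectories is then awkward, since the opponent may act very differently at nearby states. We avoid the comparison by working along a single trajectory. A second difficulty is that the GRDE depends on the partition and its variance law is discontinuous. An eigenvector calculation shows that both features disappear below an explicit delay.

### C. Contributions

Under the capacity condition of [1] (Assumption 2 below), we obtain the following.

- **A direct proof.** The certification follows from one algebraic identity and two lemmas of a few lines each. No result of [1] or [2] is used. Itô's formula appears only in the Appendix, where the same identity identifies the surrogate value.
- **Fewer hypotheses.** We need neither the existence nor the regularity of an exact saddle point, and we do not need stabilizability or detectability.
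- **The optimal exponent.** The value error and both gaps are $\mathcal O(\bar\pi^2)$, and no larger exponent holds in general.

**Table I.** Certification of the closed-form strategies.

| | Capacity condition | Lipschitz saddle point | Tools | Value error and gaps |
|---|---|---|---|---|
| [1] | assumed | assumed | weak approximation, five replacement errors, two theorems of [2] | $\mathcal O(\bar\pi^{1/2})$ |
| This work | assumed | not needed | completed square, eigenvector equation, one moment bound | $\mathcal O(\bar\pi^{2})$ |

### D. Related Works

Mixed strategies with vanishing delay are studied in [5], [6]. The model, the surrogate, the GRDE and the strategies considered here all come from [1]. That paper also observes that the injected variance vanishes as $\bar\pi\to0$. Lemma 1 below turns this observation into an explicit threshold.

Completion of squares is the classical verification method for linear-quadratic games. The closest use we know is by Maity [7], who applies it to a pursuer with intermittent measurements and a possibly randomizing evader. There the pursuer runs a state predictor between measurements, and the controls are unconstrained. Following a continuous-time value function along the actual sampled motion is an idea familiar from Krasovskii and Subbotin [8].

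For one player, the effect of sampling on the optimal regulator is studied in [9], [10]. Basei, Guo, Hu and Zhang [11] prove a performance gap quadratic in the step size for piecewise-constant feedback gains. The mechanism behind our rate is therefore known. Our contribution is to show that it applies to the constrained mixed-strategy game of [1] and replaces the approximation argument there.

**Organization.** Section II states the game. Section III introduces the GRDE and the strategies. Section IV proves the main theorem, Section V shows that its exponent is sharp, and Section VI concludes.

**Notation.** Let $\pi=\{t_0<\dots<t_N=T\}$ be a partition with mesh $\bar\pi$. We write $\delta_\pi(t)$ for the length of the interval $[t_k,t_{k+1})$ containing $t$, with $T$ assigned to the last interval. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. We set $|z|_R^2=z^\top Rz$ and $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$.

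## II. Problem Formulation

### A. Dynamics and Cost

The state $x\in\mathbb R^d$ and the controls $u\in\mathbb R^{d_1}$, $v\in\mathbb R^{d_2}$ satisfy
$$
\dot x=Ax+B_1u+B_2v,\qquad x(t_0)=x_0 .
$$
Player 1 chooses $u$ to minimize, and Player 2 chooses $v$ to maximize,
$$
J=\mathbb E\Big[\int_{t_0}^T h(x,u,v)\,dt+|x(T)|_{Q_T}^2\Big],\qquad h(x,u,v)=|x|_Q^2+|u|_{R_1}^2-|v|_{R_2}^2 .
$$

**Assumption 1** (Weights). The weights are symmetric, with $Q,Q_T\succeq0$ and $R_1,R_2\succ0$.

### B. Admissible Mixed Strategy

**Definition 1** (Admissible mixed strategy [1]). Fix $\gamma_1,\gamma_2>0$. At time $t_k$ the players draw actions $u_k,v_k$, conditionally independently, from laws that depend measurably on $x(t_k)$. They hold these actions on $[t_k,t_{k+1})$. The laws must satisfy
$$
\mathbb E\big[|u_k|^2\mid x(t_k)\big]\le\gamma_1^2|x(t_k)|^2,\qquad
\mathbb E\big[|v_k|^2\mid x(t_k)\big]\le\gamma_2^2|x(t_k)|^2. \tag{1}
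$$
We denote such strategies by $\alpha$ and $\beta$, and their cost by $J(\alpha,\beta)$.

By *the data* we mean $A,B_1,B_2,Q,Q_T,R_1,R_2,\gamma_1,\gamma_2$ and $T-t_0$. The data do not include $\pi$ or $x_0$.

### C. Problems of Interest

The lower and upper values are
$$
V_-^\pi=\sup_\beta\inf_\alpha J(\alpha,\beta)\ \le\ V_+^\pi=\inf_\alpha\sup_\beta J(\alpha,\beta).
$$
The game value $V_m^\pi$ of [1] is their common value. We estimate both, so no minimax theorem is needed. We also bound what either player can gain by deviating from the strategies defined next.

## III. Near-Optimal Mixed Strategies

### A. The GRDE and Its Completed Square

The GRDE of [1] is
$$
-\dot P=A^\top P+PA+Q-PB_1K_1+PB_2K_2+\lambda\gamma_2^2I,\qquad P(T)=Q_T, \tag{2}
$$
where
$$
S=\delta_\pi B_2^\top PB_2-R_2,\qquad \lambda=\max\{0,\lambda_{\max}(S)\},
$$
$$
K_1=R_1^{-1}B_1^\top P,\qquad K_2=(R_2+\lambda I)^{-1}B_2^\top P .
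$$

**Assumption 2** (Sufficient actuation capacity). Equation (2) has a symmetric, continuous, piecewise $C^1$ solution on $[t_0,T]$, and $\|K_i(t)\|\le\gamma_i$ for all $t$ and $i=1,2$.

This is [1, Assumption 4], whose two matrix inequalities read $K_i^\top K_i\preceq\gamma_i^2I$. Assumptions 1 and 2 are in force from now on.

For all $x,u,v$ we have
$$
\begin{aligned}
&x^\top\dot Px+2x^\top P(Ax+B_1u+B_2v)+h(x,u,v)\\
&\qquad=|u+K_1x|_{R_1}^2-|v-K_2x|_{R_2+\lambda I}^2-\lambda\big(\gamma_2^2|x|^2-|v|^2\big).
\end{aligned}\tag{3}
$$
To check this, substitute (2) on the left. Then expand the squares on the right, using $R_1K_1=B_1^\top P$ and $(R_2+\lambda I)K_2=B_2^\top P$.

### B. Synthesis of Near-Optimal Strategies

Let $e(t)$ be a unit eigenvector for the largest eigenvalue of $S(t)$, chosen measurably in $t$. Put
$$
\Sigma^*(t,x)=\mathbb I_{\{\lambda(t)>0\}}\big(\gamma_2^2|x|^2-|K_2(t)x|^2\big)\,e(t)e(t)^\top .
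$$
The closed-form strategies $\alpha^d,\beta^d$ of [1, Algorithm 1] are
$$
u_k=-K_1(t_k)x(t_k),\qquad v_k\sim\mathcal N\big(K_2(t_k)x(t_k),\ \Sigma^*(t_k,x(t_k))\big). \tag{4}
$$
By Assumption 2, $\Sigma^*\succeq0$ and both strategies satisfy (1). The proposed approximate value is
$$
\hat V=x_0^\top P(t_0)x_0 .
$$

### C. The Surrogate SDG

In the surrogate game, Player $i$ chooses by continuous feedback a mean $\Gamma_i$ and a covariance $\Sigma_i=\Lambda_i\Lambda_i^\top$, subject to $|\Gamma_i|^2+\operatorname{tr}\Sigma_i\le\gamma_i^2|\tilde x|^2$. With $W$ a standard Wiener process, the dynamics and cost are
$$
d\tilde x=(A\tilde x+B_1\Gamma_1+B_2\Gamma_2)\,dt+\delta_\pi^{1/2}[B_1\Lambda_1,\ B_2\Lambda_2]\,dW,\qquad\tilde x(t_0)=x_0,
$$
$$
\tilde J=\mathbb E\Big[\int_{t_0}^T\big(h(\tilde x,\Gamma_1,\Gamma_2)+\operatorname{tr}(R_1\Sigma_1)-\operatorname{tr}(R_2\Sigma_2)\big)dt+|\tilde x(T)|_{Q_T}^2\Big].
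$$

**Theorem 1** (Surrogate value; [1, Theorem 3]). *Under Assumptions 1 and 2, the feedbacks $(\Gamma_1,\Sigma_1)=(-K_1\tilde x,0)$ and $(\Gamma_2,\Sigma_2)=(K_2\tilde x,\Sigma^*)$ form a saddle point of the surrogate game. Its value $\tilde V_p$ equals $\hat V$.*

*Proof.* Itô's formula and (3) express $\tilde J-\hat V$ as a difference of two nonnegative terms. Each player's stated feedback makes its own term vanish. The Appendix gives the computation. ∎

We use Theorem 1 only to recognize $\hat V$ as the quantity called $\tilde V_p$ in [1].

## IV. Performance Certification

**Lemma 1** (No variance at short delays). *If $\bar\pi\gamma_2\|B_2\|<1$, then $\lambda\equiv0$, and hence $\Sigma^*\equiv0$.*

*Proof.* Suppose $\lambda(t)>0$. Then $Se=\lambda e$ at time $t$, that is, $(R_2+\lambda I)e=\delta_\pi B_2^\top PB_2e$. Hence $e=\delta_\pi K_2B_2e$, and taking norms gives $1\le\bar\pi\gamma_2\|B_2\|$. ∎

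**Lemma 2** (State increments). *Let $a=\|A\|+\gamma_1\|B_1\|+\gamma_2\|B_2\|$ and $M=\exp(a(T-t_0))$. For every admissible pair and all $s,t\in[t_0,T]$,*
$$
\|x(t)\|_{L^2}\le M|x_0|,\qquad \|x(t)-x(s)\|_{L^2}\le aM|x_0|\,|t-s| .
$$

*Proof.* Let $m(t)=\sup_{s\le t}\|x(s)\|_{L^2}$. It is finite by (1) and induction over the sampling intervals. The dynamics and (1) give $\|\dot x(t)\|_{L^2}\le a\,m(t)$, so $m(t)\le|x_0|+a\int_{t_0}^tm(s)\,ds$. Grönwall's inequality yields $m\le M|x_0|$. Integrating the bound on $\dot x$ between $s$ and $t$ gives the second claim. ∎

**Theorem 2** (Value approximation error and suboptimality gaps). *Let Assumption 1 hold. There is a constant $C$, depending only on the data, such that the following holds for every partition $\pi$ satisfying Assumption 2 and every $x_0$. With $\varepsilon=C|x_0|^2\bar\pi^2$,*

*(i) $|V_\pm^\pi-\hat V|\le\varepsilon$;*

*(ii) the strategies (4) satisfy*
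$$
J(\alpha^d,\beta^d)-\inf_\alpha J(\alpha,\beta^d)\le2\varepsilon,\qquad
\sup_\beta J(\alpha^d,\beta)-J(\alpha^d,\beta^d)\le2\varepsilon .
$$

*Proof.* It suffices to show that, for all admissible $\alpha$ and $\beta$,
$$
J(\alpha^d,\beta)\le\hat V+\varepsilon,\qquad J(\alpha,\beta^d)\ge\hat V-\varepsilon. \tag{5}
$$
Indeed, (5) gives
$$
\hat V-\varepsilon\le\inf_\alpha J(\alpha,\beta^d)\le V_-^\pi\le V_+^\pi\le\sup_\beta J(\alpha^d,\beta)\le\hat V+\varepsilon,
$$
and $J(\alpha^d,\beta^d)$ also lies between this infimum and this supremum.

*Short delays: $\bar\pi\gamma_2\|B_2\|<1$.* By Lemma 1, equation (2) is the classical Riccati equation, which does not involve $\pi$. By uniqueness of its solution, $K_1$ and $K_2$ are the same $C^1$ functions for all these partitions. Let $L$ be a Lipschitz constant for both.

Integrate (3), with $\lambda=0$, along a sample path and take expectations, which are finite by Lemma 2 and (1). For every admissible pair this gives
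$$
J(\alpha,\beta)-\hat V=\mathbb E\int_{t_0}^T\Big(|u+K_1x|_{R_1}^2-|v-K_2x|_{R_2}^2\Big)dt. \tag{6}
$$
For $t\in[t_k,t_{k+1})$, define the hold errors
$$
\begin{aligned}
r_i(t)&=K_i(t)x(t)-K_i(t_k)x(t_k)\\
&=K_i(t)\big(x(t)-x(t_k)\big)+\big(K_i(t)-K_i(t_k)\big)x(t_k).
\end{aligned}
$$
Lemma 2 gives $\|r_i(t)\|_{L^2}\le(a\gamma_i+L)M|x_0|\bar\pi$, whichever admissible pair is played.

If Player 1 uses $\alpha^d$, then $u+K_1x=r_1$. If Player 2 uses $\beta^d$, then $v-K_2x=-r_2$. In each case, discard the opponent's square in (6). This proves (5) with
$$
C=(T-t_0)M^2\max_{i=1,2}\|R_i\|(a\gamma_i+L)^2 .
$$

*Long delays: $\bar\pi\gamma_2\|B_2\|\ge1$.* This case does not arise as $\bar\pi\to0$, and crude bounds suffice. Since $\|K_i\|\le\gamma_i$ and $\lambda\le(T-t_0)\|B_2\|^2\|P\|$, equation (2) gives $\|\dot P\|\le c_1(1+\|P\|)$. Hence $|\hat V|\le c_2|x_0|^2$ by Grönwall's inequality. Lemma 2 and (1) give $|J|\le c_3|x_0|^2$. The constants $c_j$ depend only on the data, so (5) holds once $C\ge(c_2+c_3)\gamma_2^2\|B_2\|^2$. ∎

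Since $\hat V=\tilde V_p$ and $\bar\pi^2\le(T-t_0)^{3/2}\bar\pi^{1/2}$, parts (i) and (ii) imply Theorems 4 and 5 of [1], respectively.

**Remark 1** (The capacity regime). Assumption 2 is the regime in which [1] defines its analytical value and proves its two bounds. Algorithm 1 of [1] also has a grid-based fallback for data that violate the assumption. That branch is not analyzed in [1], and we claim nothing about it. The experiment in [1] has $\|K_2(T)\|=10>5=\gamma_2$, so the randomization seen there does not conflict with Lemma 1.

## V. Example: The Exponent Is Sharp

Consider the scalar game on $[0,1]$ with $A=B_2=0$ and
$$
B_1=Q=Q_T=R_1=R_2=\gamma_1=\gamma_2=x_0=1 .
$$
Take $N\ge2$ intervals of length $\delta=1/N$. Then $P\equiv1$, $\lambda\equiv0$, $K_1=1$ and $K_2=0$. Both assumptions hold, $\hat V=1$, and $\beta^d$ plays $v=0$.

Write $x_k=x(t_k)$, so that $x(t_k+s)=x_k+su_k$. Identity (6) becomes
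$$
J(\alpha,\beta^d)-1=\mathbb E\sum_{k=0}^{N-1}\Big[\delta\big(x_k+(1+\tfrac\delta2)u_k\big)^2+\tfrac{\delta^3}{12}u_k^2\Big]. \tag{7}
$$

*Value error.* The minimum of the $k$th summand over $u_k\in\mathbb R$ is
$$
\frac{\delta^3x_k^2}{12+12\delta+4\delta^2}\ge\frac{\delta^3x_k^2}{28}.
$$
By (1), $\|x_{k+1}\|_{L^2}\ge(1-\delta)\|x_k\|_{L^2}$, so $\|x_k\|_{L^2}\ge(1-1/N)^N\ge1/4$. Therefore
$$
V_-^\pi-\hat V\ge\inf_\alpha J(\alpha,\beta^d)-1\ge\delta^2/448 .
$$

*Suboptimality gap.* Under $\alpha^d$ we have $u_k=-x_k$ and $x_k=(1-\delta)^k$, and the summand in (7) equals $\delta^3x_k^2/3$. Under the admissible rule $u_k=-x_k/(1+\delta/2)$ we have $x_k=\big(\frac{2-\delta}{2+\delta}\big)^k$, and the summand is at most $\delta^3x_k^2/12$. In both cases $\delta\sum_kx_k^2\to c=\int_0^1\exp(-2t)\,dt>0$. Hence
$$
J(\alpha^d,\beta^d)-\inf_\alpha J(\alpha,\beta^d)\ge\big(c/4+o(1)\big)\delta^2 .
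$$
So the exponent $2$ cannot be increased in either part of Theorem 2.

## VI. Conclusions

Under the capacity condition, the closed-form strategies of [1] can be certified within the original game. At short delays they are the sampled classical feedbacks, and completing the square bounds each player's loss by the square of a first-order hold error. In this regime, randomized deviations can therefore gain at most $\mathcal O(\bar\pi^2)$. Games with insufficient capacity need not have a quadratic value and are not covered by this argument.

## Appendix: Proof of Theorem 1

Consider any solution of the surrogate dynamics with progressively measurable controls satisfying the energy constraints. The constraints bound the drift and diffusion by a multiple of $|\tilde x|$. Thus $\sup_t|\tilde x(t)|$ has all moments, and the stochastic integral in Itô's formula for $\tilde x^\top P\tilde x$ has mean zero. Applying (3) with $(u,v)=(\Gamma_1,\Gamma_2)$ gives
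$$
\tilde J-\hat V=\mathbb E\int_{t_0}^T(F_1-F_2)\,dt, \tag{8}
$$
where
$$
\begin{aligned}
F_1&=|\Gamma_1+K_1\tilde x|_{R_1}^2+\operatorname{tr}\big((R_1+\delta_\pi B_1^\top PB_1)\Sigma_1\big),\\
F_2&=|\Gamma_2-K_2\tilde x|_{R_2+\lambda I}^2+\operatorname{tr}\big((\lambda I-S)\Sigma_2\big)+\lambda\big(\gamma_2^2|\tilde x|^2-|\Gamma_2|^2-\operatorname{tr}\Sigma_2\big).
\end{aligned}
$$

With $\bar A=A-B_1K_1$, equation (2) reads
$$
-\dot P=\bar A^\top P+P\bar A+\big[Q+K_1^\top R_1K_1+K_2^\top(R_2+\lambda I)K_2+\lambda\gamma_2^2I\big].
$$
The bracket and $Q_T$ are positive semidefinite, so variation of constants gives $P\succeq0$. Hence $F_1\ge0$. Also $F_2\ge0$, by $S\preceq\lambda I$ and the energy constraint.

Player 1's stated feedback makes $F_1=0$. Player 2's makes $F_2=0$: if $\lambda=0$ then $\Sigma^*=0$, while if $\lambda>0$ then $(\lambda I-S)e=0$ and the budget is used in full. These feedbacks define a unique state process, because the square root
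$$
\Lambda_2=\mathbb I_{\{\lambda>0\}}\big|(\gamma_2^2I-K_2^\top K_2)^{1/2}x\big|\,ee^\top
$$
of $\Sigma^*$ is Lipschitz in $x$, uniformly in $t$. By (8), they form a saddle point with value $\hat V$. ∎

**Remark 2** (Held surrogate strategies). The surrogate is solved in [1] in continuous feedback, as above. Its strategy spaces are also described there as unions, over all partitions $\sigma$, of strategies held on $\sigma$, with the constraint imposed at the sampling times. The bound $|V_\pm^\pi-\tilde V_p|=\mathcal O(\bar\pi^2)$ holds under this convention too.

For short delays, $\lambda\equiv0$, so (8) holds with $F_1,F_2\ge0$ wherever the constraint is imposed. Linear growth bounds the second moments and gives $\mathbb E|\tilde x(t)-\tilde x(s)|^2=\mathcal O(|t-s|)$, uniformly over strategies. If Player $i$ holds its stated feedback on $\sigma$, then $\mathbb EF_i=\mathcal O(\bar\sigma)$ against every opponent. Letting $\bar\sigma\to0$ shows that the surrogate value is again $\hat V$. For long delays, linear growth gives $|\tilde J|\le c_4|x_0|^2$ with $c_4$ depending only on the data, and the last step in the proof of Theorem 2 applies.
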